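# Worst-case outer convergence of the exact JD-V method for clustered Hermitian eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JD-V variant of the Jacobi–Davidson (JD) method projects $m$ clustered Ritz vectors, instead of one, out of the correction equation. Its local convergence is analyzed for exact inner solves and Ritz value shifts, when the cluster consists of the $m$ smallest eigenvalues of a Hermitian matrix and these are simple. The worst case is taken over matrices of all orders with fixed spectral bounds and over all sufficiently accurate starting subspaces. Reducing the residual by a factor $e^{-L}$ then takes $\Theta(L^{1-1/m})$ outer iterations if the desired eigenvalue is at an end of a sufficiently tight cluster, and $(1+o(1))L/\ln L$ if it is strictly inside the cluster. Standard JD needs only $O(\ln L)$. The upper bounds permit restarts that keep the $m$ Ritz vectors. The lower bounds are attained without restarts, from $m$-dimensional starting subspaces, by real symmetric matrices that depend on $L$.

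**Key words.** Hermitian eigenvalue problem, Jacobi–Davidson method, correction equation, clustered eigenvalues, outer iteration, lower bound

**AMS subject classifications.** 65F15, 15A18, 65Y20

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ be Hermitian, and let $\lambda_1,\dots,\lambda_m$, $m\ge2$, be its $m$ smallest eigenvalues, labeled so that $\lambda_1$ is the desired one. After scaling $A$, assume that

$$
|\lambda_i-\lambda_j|\ge\gamma\ \ (i<j\le m),\qquad |\lambda_i-\lambda_1|\le\omega\ \ (i\le m),\qquad 1\le\lambda_i-\lambda_1\le\kappa\ \ (i>m), \tag{1.1}
$$

where $0<m\gamma\le\omega<1<\kappa$ are fixed. We speak of the *end case* if $\lambda_1$ is the smallest or largest member of the cluster, and of the *middle case* otherwise.

The JD method [11] expands its search subspace by solving a correction equation on the orthogonal complement of one Ritz vector. With exact solves and Ritz value shifts, it converges cubically. Clustered eigenvalues, however, make that equation ill conditioned. Following work of Huang and Jia [4] on singular values, Huang [3] proposes JD-V, which projects out the Ritz vectors of the whole cluster, and proves much better MINRES bounds for the new equation. She argues that the outer convergence is nearly unaffected, because the term dropped from the standard equation is small. The argument gives no bound on the number of outer iterations, and in four of her interior test problems that number grows by 73%–125%.

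Correction equations with larger projectors go back to Genseberger and Sleijpen [1]. They observe that the projector is immaterial when one starts from a single vector and solves every equation exactly. This does not cover general search subspaces, such as those left by earlier inexact solves. Wu and Pang [13] characterize solvability and stagnation for these equations. For the standard projector, Jia and Li [5] study the inner accuracy that the outer iteration requires, and Grigori, Park, and Simunec [2] show that sketching preserves local quadratic convergence. We know of no published worst-case outer iteration count for JD-V.

We determine this count for exact solves, Ritz value shifts, and sufficiently accurate starting subspaces, uniformly in $n$. In the end case with $\omega\le1/(300m)$, the worst-case residual reduction after $k$ iterations is $\exp(-\Theta(k^{m/(m-1)}))$. Each additional projected vector thus lowers the exponent. In the middle case the reduction is $k^{-(1+o(1))k}$, already for $m=3$, which is barely superlinear. Consequently, no accuracy threshold for the selected Ritz vectors makes the outer iteration count of JD-V comparable to that of JD on the whole class (1.1).

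Our examples are built one row at a time, in the spirit of the resisting oracles of Nemirovsky and Yudin [7] and of Scott's slow Lanczos examples [10]. The passage from summable convergence factors to a bound $k^{-k}$ is familiar from superlinear estimates for conjugate gradients [12].

Section 2 describes the exact JD-V method. Section 3 proves the upper bounds, and section 4 constructs the examples. Section 5 combines them into iteration counts, and section 6 gives conclusions.

## 2. The exact JD-V method

Given a search subspace $\mathcal X$ of dimension at least $m$, let $(\theta_i,x_i)$, $i\le m$, be its $m$ lowest Ritz pairs, labeled in the same order as the $\lambda_i$. Write

$$
U=[x_1,\dots,x_m],\qquad \Theta=\operatorname{diag}\{\theta_1,\dots,\theta_m\},\qquad R=AU-U\Theta=[r_1,R_{2:m}].
$$

One outer iteration solves

$$
(I-UU^*)(A-\theta_1I)(I-UU^*)t=-r_1\quad\text{with}\quad t\perp U \tag{2.1}
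$$

and sets $\mathcal X'=\operatorname{span}\{\mathcal X,t\}$. Primes denote quantities after the iteration. This is the Ritz-shifted iteration of [3], with the whole cluster selected and the inner equation solved exactly.

We call $\mathcal X$ *$\nu$-accurate* if $\sum_{i\le m}(\theta_i-\lambda_i)\le\nu^2$. By interlacing, all later subspaces are then $\nu$-accurate, also after restarts that keep $U$.

We use the following standard inequality. Suppose the $m$ lowest eigenvalues of a Hermitian matrix $H$ have sum $\Sigma$, have eigenvectors $X$, and are separated from the others by a gap $g$. Then every $V$ with $m$ orthonormal columns satisfies

$$
g\,\|\sin\angle(V,X)\|_F^2\le\operatorname{tr}(V^*HV)-\Sigma. \tag{2.2}
$$

Hence $\|R\|=O(\nu)$, and the coefficient matrix $B$ of (2.1) has its spectrum on $U^\perp$ in $[1-O(\nu),\kappa+O(\nu)]$. If $r_1\neq0$, then $r_1^*t<0$ and $r_1\perp\mathcal X$, so $t\notin\mathcal X$.

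Put $p=m-1$, and define the convergence factors

$$
q_k=\|r_1^{(k+1)}\|/\|r_1^{(k)}\|,\qquad k=0,1,\dots,
$$

with $q_k=0$ once the residual vanishes. In sections 2 and 3, all constants depend only on $m,\gamma,\omega,\kappa$, and $\nu$ is sufficiently small in terms of these four numbers. We write $x\asymp y$ if $x=O(y)$ and $y=O(x)$.

*Remark 2.1.* In standard JD, $\mathcal X'$ contains the Rayleigh quotient iterate, whose angle with the desired eigenvector is $O(\|r_1\|^3)$ [8, Chapter 4]. The other Ritz values stay away from $\lambda_1$, so the new Ritz vector has an error of the same order [9, Chapter 4]. Thus $\|r_1'\|=O(\|r_1\|^3)$.

## 3. Convergence analysis on the outer iterations

### 3.1. One outer iteration

Let $f$ be a unit vector spanning $\mathcal X'\ominus\mathcal X$, and let $T$ be the compression of $A$ to $\mathcal Z=\mathcal X'\ominus\operatorname{span}U$. The compression of $A$ to $\mathcal X'$ is

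$$
\begin{bmatrix}\Theta&bf^*\\ fb^*&T\end{bmatrix},\qquad b=R^*f. \tag{3.1}
$$

Define $s(\theta)=(T-\theta I)^{-1}f$ and $\mu(\theta)=f^*s(\theta)$. We begin with a standard Schur complement calculation; see [6] for related estimates.

**Lemma 3.1.** *In a Hermitian matrix of the form (3.1), let the $\theta_i$ lie at least a fixed distance from each other and below the spectrum of $T$. If $\|b\|$ is small, its $m$ lowest eigenpairs can be normalized so that*

$$
x_i'=Uy_i-(b^*y_i)s(\theta_i'),\qquad(\Theta-\theta_i'I)y_i=\mu(\theta_i')(b^*y_i)\,b, \tag{3.2}
$$

$$
y_i=e_i+O(\|b\||b_i|),\quad b^*y_i=\bar b_i(1+O(\|b\|^2)),\quad\theta_i-\theta_i'=\mu(\theta_i')|b_i|^2(1+O(\|b\|^2)). \tag{3.3}
$$

*Proof.* Weyl's inequality gives $\theta_i'=\theta_i+O(\|b\|)$, and eliminating the second block gives (3.2). The rows $j\ne i$ of its second relation, together with $\|x_i'\|=1$, give $y_i=e_i+O(\|b\||b^*y_i|)$ for a suitable phase. Multiplying by $b^*$ yields the first two estimates in (3.3). Row $i$ yields the third. ∎

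Let $D=\operatorname{diag}\{\theta_i-\theta_1\}_{i=2}^m$ and $\Omega=\operatorname{sign}D$. The end case is exactly the case $\Omega=\pm I$. With $B^{-1/2}$ extended by zero on $\operatorname{span}U$, define

$$
\rho=\|B^{-1/2}r_1\|,\qquad u=B^{-1/2}r_1/\rho,\qquad S=B^{-1/2}R_{2:m}|D|^{-1/2},
$$

$$
\alpha=S^*u,\qquad\widetilde S=(I-uu^*)S,\qquad z=\widetilde S\Omega\alpha,\qquad\vartheta=\frac{2\omega}{1-\omega}.
$$

The quantities $\rho$, $S$ and $\alpha$ are $O(\nu)$, and $\widetilde S^*\widetilde S=S^*S-\alpha\alpha^*$.

**Lemma 3.2.** *An outer iteration from a $\nu$-accurate subspace has a convergence factor $q$ and an updated $S'$ satisfying*

$$
q\le C(\|z\|+\rho^2),\qquad\|S'-\widetilde S\|\le\vartheta\|\alpha\|+\rho,\qquad\|\alpha\|^2\le C\operatorname{tr}(\Theta-\Theta'). \tag{3.4}
$$

*If $\|z\|\ge\rho$, then $r_1'\ne0$ and*

$$
\|\widetilde S^*z\|/\|z\|\le\|\alpha'\|+\vartheta\|\alpha\|+\rho. \tag{3.5}
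$$

*Proof.* Since $t\in\mathcal Z$, projecting (2.1) onto $\mathcal Z$ gives $t=-\bar b_1s(\theta_1)$. Choose the phase of $f$ so that $b_1>0$, and write $\mu=\mu(\theta_1)$. Then $r_1=b_1Bs(\theta_1)$, and therefore

$$
\rho=\sqrt\mu\,b_1,\qquad u=B^{1/2}s(\theta_1)/\sqrt\mu,\qquad\alpha=\sqrt\mu\,|D|^{-1/2}b_{2:m}.
$$

Thus $\|b\|\asymp\|\alpha\|+\rho$, and (3.3) gives the last bound in (3.4).

The columns of $\widetilde R=R-Bs(\theta_1)b^*$ are orthogonal to $\mathcal X'$, and $B^{-1/2}\widetilde R=[0,\widetilde S|D|^{1/2}]$. The residual $r_i'$ is the projection of $(A-\theta_1I)x_i'$ onto $\mathcal X'^\perp$. By (3.2) and the resolvent identity,

$$
r_i'=\widetilde Ry_i-(b^*y_i)(\theta_i'-\theta_1)\bigl(Bv_i-s(\theta_i')\bigr),\qquad v_i=(T-\theta_1I)^{-1}s(\theta_i'). \tag{3.6}
$$

Since $v_i^*Bv_i=v_i^*s(\theta_i')\ge0$, expanding the square gives

$$
\|B^{-1/2}(Bv_i-s(\theta_i'))\|\le\|B^{-1/2}s(\theta_i')\|\le(1+O(\nu))\frac{\sqrt\mu}{1-\omega}.
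$$

For $i\ge2$, the last term of (3.6) therefore contributes at most $(\vartheta/2+O(\nu))|\alpha_i|$ to $B^{-1/2}r_i'/|\theta_i-\theta_1|^{1/2}$, where $\alpha$ is indexed by $2,\dots,m$. The differences $y_i-e_i$, $U'-U$ and $D'-D$ are $O(\|b\|)$. So is $B'^{-1/2}-B^{-1/2}$, because $B^{-1/2}=(B+UU^*)^{-1/2}-UU^*$. Hence

$$
\|S'-\widetilde S\|\le\tfrac12\vartheta\|\alpha\|+O(\nu)(\|\alpha\|+\rho), \tag{3.7}
$$

which proves the second bound in (3.4).

For $i=1$ we have $\theta_1'-\theta_1=O(\rho^2)$. By (3.2), the last $p$ entries of $y_1$ equal $(b^*y_1)(\mu D^{-1}b_{2:m}+O(\rho^2))$. Then (3.6) gives

$$
B^{-1/2}r_1'=\rho\,(1+O(\|b\|^2))\,(z+O(\rho^2)).
$$

This proves the bound on $q$. If $\|z\|\ge\rho$, it also gives $r_1'\ne0$ and $u'=z/\|z\|+O(\|b\|)$. Multiplying by $S'^*=O(\nu)$ and using (3.7) proves (3.5). ∎

### 3.2. A bound for any position in the cluster

**Theorem 3.3.** *Let $A$ satisfy (1.1), and start exact JD-V from a $\nu$-accurate subspace with $\nu$ sufficiently small. Restarts that keep $U$ are allowed. Then $\sum_kq_k\le1/2$, and*

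$$
\|r_1^{(k)}\|\le k^{-k}\|r_1^{(0)}\|,\qquad k\ge1.
$$

*Proof.* The quantities in Lemma 3.2 depend only on the $m$ Ritz pairs, so restarts do not alter them. By (3.4), $q=O(\nu^2)$, and hence

$$
\rho'\le\rho/4. \tag{3.8}
$$

Since $\|z\|^2\le\|\alpha\|\|\widetilde S^*z\|$, inequality (3.5) shows that either $\|z\|<\rho$ or

$$
\|z\|\le\|\alpha\|(\|\alpha'\|+\vartheta\|\alpha\|+\rho).
$$

The last bound in (3.4) telescopes to $\sum_k\|\alpha^{(k)}\|^2=O(\nu^2)$, and (3.8) gives $\sum_k\rho^{(k)}=O(\nu)$. Thus $\sum_kq_k=O(\nu)$. The arithmetic–geometric mean inequality completes the proof. ∎

### 3.3. A sharper bound in the end case

Assume now that $\Omega=\pm I$ and $\omega\le1/(300m)$, so that $\vartheta\le1/(144p)$. We call an iteration

- *idle* if $\|\alpha\|^2<\rho$;
- *rising* if it is not idle and $\|z\|>4\|\alpha\|^2$;
- *reducing* otherwise.

In a non-idle iteration, $\rho\le\|\alpha\|^2\le\vartheta\|\alpha\|$. Let $\sigma_1(\cdot)\ge\dots\ge\sigma_p(\cdot)$ denote singular values, and note that $\sigma_i(\widetilde S)\le\sigma_i(S)$.

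**Lemma 3.4.** *(i) A rising iteration has $\|\alpha'\|\ge3\|\alpha\|$, and at most $p$ consecutive iterations are rising.*

*(ii) For a reducing iteration there is $j\le p$ such that*

$$
\sigma_j(S)\le6\|\alpha\|,\qquad\sum_{i\ge j}\bigl(\sigma_i(S)-\sigma_i(\widetilde S)\bigr)\ge\|\alpha\|/24.
$$

*Proof.* (i) Put $\beta_1=\|z\|/\|\alpha\|$ and $\beta_2=\|\widetilde S^*z\|/\|z\|$, so that $\beta_2\ge\beta_1>4\|\alpha\|$. By (3.5), $\|\alpha'\|\ge7\beta_2/8\ge3\|\alpha\|$. Because $z=\pm\widetilde S\alpha$,

$$
\alpha^*\bigl(\widetilde S^*\widetilde S-\tfrac12\beta_1^2I\bigr)\bigl(\widetilde S^*\widetilde S-2\beta_2^2I\bigr)\alpha=-\tfrac12\beta_1^4\|\alpha\|^2<0.
$$

Hence $\beta_1/\sqrt2<\sigma_i(\widetilde S)<\sqrt2\beta_2$ for some $i$. For this $i$,

$$
\sigma_i(S)>2\|\alpha\|,\qquad\sigma_i(S')\le(\sqrt2+\tfrac18)\beta_2\le2\|\alpha'\|.
$$

The number of singular values of $S$ above $2\|\alpha\|$ thus decreases in every rising iteration.

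(ii) We have $\|S\alpha\|^2=\|z\|^2+\|\alpha\|^4\le17\|\alpha\|^4$. The right singular vectors of $S$ with singular values above $6\|\alpha\|$ therefore carry less than half of $\|\alpha\|^2$. Let $V$ consist of the remaining ones, with indices $j,\dots,p$. Ky Fan's minimum principle gives

$$
\sum_{i\ge j}\sigma_i(\widetilde S)^2\le\|\widetilde SV\|_F^2\le\sum_{i\ge j}\sigma_i(S)^2-\tfrac12\|\alpha\|^2.
$$

The claim follows from $\sigma_i(S)+\sigma_i(\widetilde S)\le12\|\alpha\|$ for $i\ge j$. ∎

**Theorem 3.5.** *Under the assumptions of Theorem 3.3, suppose that the end case holds and $\omega\le1/(300m)$. For $0<\eta\le1/2$, at most $C\ln^{m-1}(1/\eta)$ iterations have $q_k>\eta$. Consequently, for a constant $c>0$,*

$$
\|r_1^{(k)}\|\le\exp\bigl(-c\,k^{m/(m-1)}\bigr)\|r_1^{(0)}\|. \tag{3.9}
$$

*Proof.* Define $\tau_i=\sum_{l\ge i}\sigma_l(S)+2\sqrt\rho$ for $i\le p$. In an idle iteration, each sum of singular values grows by at most $p(\vartheta\sqrt\rho+\rho)\le\sqrt\rho$. By (3.8), no $\tau_i$ increases.

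By Lemma 3.4(i), a rising iteration is followed by a non-idle one. The non-idle iterations therefore form runs, each consisting of at most $p$ rising iterations and then one reducing iteration. Let $a$ be the value of $\|\alpha\|$ in the last iteration of a run, and let $j$ be its index from Lemma 3.4(ii).

The values of $\|\alpha\|$ in the run sum to at most $3a/2$. The perturbations in (3.4) thus add at most $3p\vartheta a\le a/48$ to any $\tau_i$. It follows that

$$
\tau_i^{\rm after}\le\tau_i^{\rm before}-a/48\quad(i\le j),\qquad\tau_j^{\rm after}\le8pa.
$$

In particular, $\tau_j$ is divided by at least $\beta=1+1/(384p)$.

Let $\ell_i$ be the least integer $\ell\ge0$ with $\tau_i\le\beta^\ell\eta/50$. Then $O(\ln(1/\eta))\ge\ell_1\ge\dots\ge\ell_p\ge0$. A run does not increase $\ell_1,\dots,\ell_j$. If $\ell_j>0$, it decreases $\ell_j$. If $\ell_j=0$, then $\ell_j,\dots,\ell_p$ remain zero.

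Hence $(\ell_1,\dots,\ell_p)$ never increases lexicographically across a run or an idle iteration. It strictly decreases across a run with $a\ge\eta$, since then $\tau_j^{\rm before}\ge\eta/48$. Therefore only $O(\ln^p(1/\eta))$ runs have $a\ge\eta$, and each has at most $p+1$ iterations. By (3.8), only $O(\ln(1/\eta))$ idle iterations have $\|\alpha\|\ge\eta$. The first assertion now follows from

$$
q_k\le\tfrac12\bigl(\|\alpha^{(k)}\|+4^{-k}\bigr),
$$

which is a consequence of (3.4) and (3.8).

For large $k$, take $\ln(1/\eta)=(k/(2C))^{1/p}$. At least half of the first $k$ factors are at most $\eta$, and all are at most $1/2$. This proves (3.9). Decreasing $c$ covers the remaining $k$. ∎

## 4. Construction of slowly convergent examples

Fix distinct numbers $g_1=0,g_2,\dots,g_m$ in $(-1,1)$. In this section, constants depend only on these numbers. Put

$$
\Omega=\operatorname{diag}\{\operatorname{sign}g_i\}_{i=2}^m,\qquad\Gamma=\operatorname{diag}\{g_i/(1-g_i)\}_{i=2}^m,
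$$

so that $\Omega\Gamma$ is positive definite. The construction has a length $N$ and a parameter $\zeta>0$, and $\chi=\sqrt N\zeta$ is assumed to be small. Vectors are padded with zeros when necessary.

### 4.1. Building the matrix by bordering

We construct real symmetric matrices

$$
H_0=\operatorname{diag}\{g_1,\dots,g_m\},\qquad H_k=\begin{bmatrix}H_0&E_k^T\\E_k&K_k\end{bmatrix}\in\mathbb R^{(m+k)\times(m+k)}.
$$

The *profile* of $\psi\in\mathbb R^{m+k}$ is the vector $\hat\psi\in\mathbb R^k$ obtained by applying $K_k^{-1}$ to the last $k$ entries of $\psi$. Profiles are zero for $k=0$. Given $\phi_k\in\mathbb R^{m+k}$, set

$$
H_{k+1}=\begin{bmatrix}H_k&\phi_k\\\phi_k^T&1+\hat\phi_k^TK_k\hat\phi_k\end{bmatrix}.
$$

Block inversion gives

$$
K_k^{-1}=(I-\Phi_k)^T(I-\Phi_k), \tag{4.1}
$$

where $\Phi_k$ is strictly lower triangular with rows $\hat\phi_0^T,\dots,\hat\phi_{k-1}^T$.

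Let $(\Theta_k,U_k)$ contain the $m$ lowest eigenpairs $(\theta_i,x_i)$ of $H_k$. Then $H_{k+1}$ has the form (3.1), with $f=e_{m+k+1}$ and $b=U_k^T\phi_k$. Define

$$
w_k=x_1-b_1s(\theta_1),\qquad\mathcal F_k=\{\psi\in\mathbb R^{m+k}:\psi\perp w_0,\dots,w_{k-1}\}.
$$

The vector $w_k$ will be the corrected vector $x_1+t$. Choosing every later row orthogonal to it keeps the correction exact.

For $\psi\in\mathcal F_k$, define a scalar $\xi(\psi)$ and a *signature* $\pi(\psi)=(\pi_i(\psi))_{i=2}^m$ by

$$
x_1^T\psi=\Delta_k\,\xi(\psi),\qquad x_i^T\psi=\zeta|g_i|^{1/2}\pi_i(\psi),
$$

where $\Delta_0=\zeta^4$ and $\Delta_{k+1}=\zeta^2x_1^T\phi_k$. Let $\mathcal N_k=\{\psi\in\mathcal F_k:\xi(\psi)=0\}$. We call $\phi_k$ *admissible* if

$$
\phi_k\in\mathcal F_k,\qquad0<|\xi(\phi_k)|\le1,\qquad\|\pi(\phi_k)\|\le2,\qquad\|\Phi_{k+1}\|\le c_0.
$$

Here $c_0\le1/2$ is fixed so small that, by (4.1), the spectrum of $K_{k+1}$ lies above $(1+\max_i|g_i|)/2$. Along an admissible sequence, $\|b\|=O(\zeta)$ and $0<|b_1|\le\zeta^{4+2k}$.

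**Lemma 4.1.** *If $\phi_0,\dots,\phi_{k-1}$ are admissible and $k\le N$, then*

$$
\operatorname{tr}(H_0-\Theta_k)=O(\chi^2),\qquad\|E_k\|+\|U_k-U_0\|=O(\chi),\qquad\theta_1=O(\zeta^8). \tag{4.2}
$$

*If all $N$ rows are admissible, then exact unrestarted JD-V, applied to $A=H_N$ from $\mathbb R^m$, generates the subspaces $\mathbb R^{m+k}$, and*

$$
q_k\asymp\zeta^2|\xi(\phi_{k+1})|,\qquad0\le k\le N-2. \tag{4.3}
$$

*Proof.* Assume (4.2) for $k$, and let $\phi_k$ be admissible. Since $U_k$ is close to $U_0=[e_1,\dots,e_m]$, every $\psi$ satisfies

$$
\|\psi\|=O(\|\hat\psi\|+\|U_k^T\psi\|). \tag{4.4}
$$

So $\phi_k$ is bounded, its first $m$ entries are small, and $H_{k+1}$ is close to $\operatorname{diag}\{H_0,K_{k+1}\}$. For small $\chi$, Lemma 3.1 therefore applies with constants independent of those in (4.2).

Summing (3.3) over all borderings gives the first and last estimates for $k+1$. Applying (2.2) to $H_{k+1}$ and $U_0$ gives $\|\sin\angle(U_0,U_{k+1})\|=O(\chi)$. Hence $\|E_{k+1}\|=O(\chi)$, and $U_{k+1}=U_0+O(\chi)$ because the $g_i$ are distinct.

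From (3.1),

$$
(H_{k+1}-\theta_1I)w_k=-b_1\mu(\theta_1)U_kb. \tag{4.5}
$$

Since $\phi_l\perp w_k$ for $l>k$, the same identity holds with $H_N$ in place of $H_{k+1}$. Thus $t=-b_1s(\theta_1)$ solves (2.1), whose coefficient matrix is bounded and uniformly positive definite on $U_k^\perp$. Its component along $f$ is nonzero, so the next subspace is $\mathbb R^{m+k+1}$. Finally $\|r_1\|\asymp\|t\|\asymp|b_1|$, which gives (4.3). ∎

We next describe the vectors that are available after a bordering. For an admissible $\phi=\phi_k$ and $\psi\in\mathcal N_k$, define

$$
\psi'=\psi-\frac{\psi^Ts(\theta_1)}{\mu(\theta_1)}f,\qquad c=(H_{k+1}-\theta_1I)f.
$$

Both belong to $\mathcal F_{k+1}$. Put $a=\pi(\phi)$, $\|\psi\|_*=\|\hat\psi\|+\|\pi(\psi)\|$, and

$$
M_i=K_k(K_k-g_iI)^{-1},\qquad\Gamma_i(\phi)=\frac{g_i}{1-g_i-g_i\hat\phi^TM_i\hat\phi}.
$$

The matrix $\Gamma(\phi)=\operatorname{diag}\{\Gamma_i(\phi)\}_{i=2}^m$ and its inverse are bounded, and $\Gamma(\phi)=\Gamma+O(\|\hat\phi\|^2)$.

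**Lemma 4.2.** *With each $O(\chi\|\psi\|_*)$ denoting a scalar,*

$$
\begin{aligned}
\widehat{\psi'}&=\hat\psi+O(\chi\|\psi\|_*)(e_{k+1}-\hat\phi),&\hat c&=e_{k+1}+O(\zeta^8),\\
\xi(\psi')&=a^T\Omega\pi(\psi)+O(\chi\|\psi\|_*),&\xi(c)&=O(\zeta^6),\\
\pi_i(\psi')&=\pi_i(\psi)+\Gamma_i(\phi)a_i\,\hat\phi^TM_i\hat\psi+O(\chi\|\psi\|_*),\quad&\pi(c)&=-\Gamma(\phi)a+O(\chi).
\end{aligned}
$$

*Proof.* Let $\theta=g_i+O(\chi)$. By (4.2), up to an error $O(\chi)$, the first $m$ entries of $s(\theta)$ vanish and the others are

$$
(K_{k+1}-g_iI)^{-1}e_{k+1}=\frac{e_{k+1}-M_i\hat\phi}{1-g_i-g_i\hat\phi^TM_i\hat\phi}. \tag{4.6}
$$

Taking $i=1$ and using (4.4), we find that $\mu(\theta_1)=1+O(\chi)$ and that the last entry of $\psi'$ is $\hat\phi^TK_k\hat\psi+O(\chi\|\psi\|_*)$. This gives $\widehat{\psi'}$. Also $\hat c=e_{k+1}-\theta_1(e_{k+1}-\hat\phi)$.

By (3.2),

$$
x_i'^T\psi'=y_i^TU_k^T\psi-(b^Ty_i)\psi'^Ts(\theta_i'),\qquad x_i'^Tc=-(\theta_i'-\theta_1)\mu(\theta_i')\,b^Ty_i. \tag{4.7}
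$$

For $i\ge2$, relation (4.6) and $K_k(M_i-I)=g_iM_i$ give

$$
\psi'^Ts(\theta_i')=-\Gamma_i(\phi)\hat\phi^TM_i\hat\psi+O(\chi\|\psi\|_*).
$$

Both signature formulas now follow from (3.3).

For $i=1$ we have $\theta_1'-\theta_1=O(b_1^2)$ and $\psi'^Ts(\theta_1)=0$. Hence $x_1'^Tc=O(|b_1|^3)$. Since $x_1^T\psi=0$, relations (3.2) and (4.7) give

$$
x_1'^T\psi'=\mu(\theta_1')(b^Ty_1)\sum_{i\ge2}\frac{b_i\,x_i^T\psi}{\theta_i-\theta_1'}+O(|b_1|^3\|\psi\|_*).
$$

Division by $\Delta_{k+1}=\zeta^2b_1$ proves the formulas for $\xi$. ∎

Thus a vector of $\mathcal N_k$ almost survives into $\mathcal N_{k+1}$ when its signature is $\Omega$-orthogonal to that of the new row. Both constructions rest on this fact.

### 4.2. The middle case

If $\Omega$ is indefinite, a signature can be $\Omega$-orthogonal to itself. One vector can then be reused in every row.

**Theorem 4.3.** *Let $m=3$ and $g_2<0<g_3$. For every sufficiently small $\chi>0$ and every $N\ge2$, there is an admissible sequence with $\zeta=\chi/\sqrt N$, $\|\Phi_N\|=O(\chi)$, and*

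$$
q_k\asymp\chi^3/N,\qquad0\le k\le N-2.
$$

*Proof.* Let $u=(1,1)^T/\sqrt2$, so that $u^T\Omega u=0$ and $u^T\Omega\Gamma u>0$. We maintain $\psi_k,c_k\in\mathcal N_k$ and $d_k\in\mathcal F_k$ such that

$$
\psi_k=(H_k-\theta_1I)v_k,\qquad v_k\perp x_1,\qquad v_k=v_0+O(\zeta^3), \tag{4.8}
$$

$$
\pi(c_k)=-\Gamma u+O(\chi),\quad\pi(d_k)=-\Gamma u+O(\chi),\quad\xi(d_k)=-u^T\Omega\Gamma u+O(\chi), \tag{4.9}
$$

$$
\hat c_k=e_k+O(\zeta),\qquad\hat d_k=\hat c_{k-1}+O(\chi)(e_k-\hat\phi_{k-1})\qquad(k\ge1). \tag{4.10}
$$

Since $\mathcal F_0=\mathbb R^3$, we can start with $\pi(\psi_0)=u$ and with no errors in (4.9). Then $\|v_0\|=O(\zeta)$. By (4.2) and (4.8), $\pi(\psi_k)=u+O(\chi)$ and $\hat\psi_k=O(\zeta)$.

Choose

$$
\phi_k=\psi_k+\beta c_k+\chi d_k\quad\text{with}\quad v_k^TU_kU_k^T\phi_k=0. \tag{4.11}
$$

The constraint has the form $(\Omega u+O(\chi))^T\pi(\phi_k)=0$, so it determines $\beta=O(\chi)$. Hence $\pi(\phi_k)=u+O(\chi)$ and $|\xi(\phi_k)|\asymp\chi$. By (4.10), omitting terms whose indices are out of range,

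$$
\hat\phi_k=O(\chi)e_k+O(\chi)e_{k-1}+O(\chi)\hat\phi_{k-1}+O(\zeta),
$$

where the first three coefficients are scalars. Therefore

$$
\|\Phi_{k+1}\|=O\bigl(\chi(1+\|\Phi_k\|)+\sqrt N\zeta\bigr)=O(\chi),
$$

and $\phi_k$ is admissible.

Set $d_{k+1}=c_k'$. Obtain $c_{k+1}\in\mathcal N_{k+1}$ from $c$ by subtracting an $O(\zeta^6)$ multiple of $d_{k+1}$. Lemma 4.2 gives (4.9)–(4.10) for $k+1$. The constants do not grow with $k$: the estimates for $\phi_k$ and $c_{k+1}$ use only that the earlier errors are small, and those for $d_{k+1}$ use only the estimates for $\phi_k$ and $c_k$.

It remains to restore (4.8). By (4.5) and (4.11), the vector $\psi=(H_{k+1}-\theta_1I)v_k$ lies in $\mathcal F_{k+1}$. Since $x_1'^T\psi=(\theta_1'-\theta_1)x_1'^Tv_k$, we have $\xi(\psi)=O(|b_1|/\zeta)$. Subtracting an $O(|b_1|/\zeta)$ multiple of the bounded vector $d_{k+1}$ gives $\psi_{k+1}\in\mathcal N_{k+1}$.

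The matrix $H_{k+1}-\theta_1'I$ has a bounded inverse on $x_1'^\perp$, and $x_1'=x_1+O(|b_1|)$. Thus $v_{k+1}=v_k+O(|b_1|/\zeta)$. These changes sum to $O(\zeta^3)$, which closes the induction. Now apply (4.3). ∎

### 4.3. The end case

For definite $\Omega$, no nonzero signature is $\Omega$-orthogonal to itself. Instead we set some vectors aside, use up the others, and then regenerate those from one that was set aside. The next lemma keeps the regeneration nondegenerate.

**Lemma 4.4.** *Let $\phi$ be admissible, let $a=\pi(\phi)\neq0$, and let $Q\ge\max\{1,1/\|a\|\}$. Suppose that every $v\in\mathbb R^p$ is the signature of some $\psi\in\mathcal N_k$ with $\|\hat\psi\|\le Q\|v\|$, and that $\chi Q^{m+2}$ is sufficiently small. Then there is $\varsigma\in[1/2,1]$ such that, after bordering with $\varsigma\phi$, every $y\in\mathbb R^m$ equals $(\xi(\psi),\pi(\psi))$ for some $\psi\in\mathcal F_{k+1}$ with $\|\hat\psi\|\le CQ^{m+2}\|y\|$.*

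*Proof.* Choose a linear map $J:\mathbb R^p\to\mathcal N_k$ with $\pi(Jv)=v$ and $\|Jv\|_*=O(Q\|v\|)$. Each $\varsigma\phi$ with $\varsigma\in[1/2,1]$ is admissible. By Lemma 4.2, the map sending $(\beta,v)$ to the coordinates $(\xi,\pi)$ of $\beta c+(Jv)'$ has the matrix $\mathcal M+O(\chi Q)$, where

$$
\mathcal M=\begin{bmatrix}\varsigma&0\\0&\Gamma(\varsigma\phi)\end{bmatrix}\begin{bmatrix}0&a^T\Omega\\-a&\Gamma(\varsigma\phi)^{-1}+\varsigma^2Z\end{bmatrix}\begin{bmatrix}\varsigma&0\\0&I\end{bmatrix}
$$

and $Z=O(Q)$ does not depend on $\varsigma$.

The determinant of the middle factor is a polynomial in $\varsigma$ of degree at most $2p$. Its value at zero is $a^T\Omega\Gamma a/\det\Gamma$, whose modulus is $\asymp\|a\|^2$. The maximum modulus on $[1/2,1]$ is a norm on such polynomials, so it bounds the value at zero up to a constant. Hence $|\det\mathcal M|^{-1}=O(Q^2)$ for some $\varsigma\in[1/2,1]$.

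Since $\|\mathcal M\|=O(Q)$, Cramer's rule gives $\|\mathcal M^{-1}\|=O(Q^{m+1})$. The perturbation $O(\chi Q)$ preserves this bound. Finally, the profile of $\beta c+(Jv)'$ has norm $O(Q\|(\beta,v)\|)$. ∎

**Theorem 4.5.** *Let $m\ge2$, and let $g_2,\dots,g_m$ have the same sign. There is $M$, depending only on $m$, with the following property. For every sufficiently small $\delta>0$ and all sufficiently large integers $h$, there is an admissible sequence with $\zeta=\delta^{Mh}$ and*

$$
N\ge h^{m-1},\qquad\chi\le\zeta^{1/2},\qquad\|\Phi_N\|=O(\delta),\qquad q_k\ge\zeta^4\quad(0\le k\le N-2).
$$

*Proof.* Here $\Omega=\pm I$, and $\Gamma$ is definite with distinct eigenvalues. Choose an orthonormal basis $u_1,\dots,u_p$ in which $\Gamma$ is tridiagonal with nonzero subdiagonal. The constants below do not depend on $\delta$, $h$ or $M$. Steps 3–5 form a single induction on the number of rows.

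*Step 1: reference directions.* Fix $j\le p$. Put $v_i=u_i$ for $i<j$, and put $z_j=u_j$. With $P_i$ the orthogonal projector onto $\{v_1,\dots,v_i\}^\perp$, define unit vectors recursively by

$$
v_i\parallel\Gamma P_{i-1}z_i\quad(j\le i\le p),\qquad z_{i+1}\parallel\Gamma P_iz_i\quad(j\le i<p). \tag{4.12}
$$

We claim that all right-hand sides are nonzero and that $v_1,\dots,v_p$ form a basis.

We show inductively that $y=P_{i-1}z_i$ is a cyclic vector for the compression $G$ of $\Gamma$ to the range of $P_{i-1}$. This holds for $i=j$ by tridiagonality. Since $G$ is definite, $v=Gy$ is also cyclic, and $v^Ty\ne0$. As $P_{i-1}v_i$ is a nonzero multiple of $v$, the vector $v_i$ is independent of its predecessors.

If $i<p$, then $y$ and $v$ are independent, so $P_iz_i=y-\beta v\ne0$ with $\beta\ne0$. Hence $P_iz_{i+1}$ is a nonzero multiple of $P_iGv$. This is the second Lanczos vector of $G$ started from $v$, and it is cyclic for the next compression. The claim follows.

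*Step 2: the schedule.* Take the complete $h$-ary tree of depth $p$ and visit its non-root nodes in depth-first order, each node before its children. Every node contributes one *phase*. A node of depth $j$ that is the $l$th child of its parent contributes $2(p-j)+1$ rows and has the scale

$$
\sigma=\delta^{2p(2jh+l)}.
$$

Thus $h^p\le N\le4ph^p$. For large $h$ we have $N\delta^h\le\delta^2$ and $\chi\le\zeta^{1/2}$.

Put $\sigma_*=\delta^{8p^2h}$, so that $\sigma\delta^{2p}\ge\sigma_*$ in every phase. We call an error *negligible* if it is $O(\zeta^{1/2}\sigma_*^{-M_1})$ with $M_1$ depending only on $m$. Only finitely many exponents $M_1$ occur. We take $M$ so large that all these errors are at most $\sigma_*^2$ for large $h$.

At the start of a phase of depth $j$ and scale $\sigma$, we shall have $\psi_1,\dots,\psi_p\in\mathcal N_k$ with

$$
\|\pi(\psi_i)-u_i\|\le\delta,\quad\|\hat\psi_i\|\le1/\sigma_*\ \ (i\le p),\qquad\|\hat\psi_j\|\le1/\sigma,\qquad\|\hat\psi_i\|\le\delta^h/\sigma\ \ (i<j). \tag{4.13}
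$$

Such vectors exist for $k=0$, where $\mathcal F_0=\mathbb R^m$ and all profiles vanish.

*Step 3: one move.* A *move* takes a list $\psi_1,\dots,\psi_i\in\mathcal N_k$, possibly empty, and a source $d\in\mathcal F_k$. The $r$th move of a phase forms

$$
\phi=\sigma\delta^r\Bigl(d-\sum_{l\le i}\beta_l\psi_l\Bigr)\quad\text{with}\quad\pi(\phi)\perp\pi(\psi_1),\dots,\pi(\psi_i), \tag{4.14}
$$

and then proceeds as follows.

1. If $|\xi(\phi)|<2\zeta$, reset $\xi(\phi)$ to $2\zeta$, keeping the signature.
2. Border with $\varsigma\phi$, where $\varsigma$ comes from Lemma 4.4.
3. Replace each list member $\psi_l$ by $\psi_l'$, and output $c/\|\pi(c)\|$.
4. Reset $\xi$ to zero for the list members and the output, keeping their signatures.

Step 4 below shows that $\|\pi(\phi)\|\asymp\sigma\delta^r$. By (4.13), Lemma 4.4 applies to the first move of a phase with $Q=O(1/\sigma_*)$. Its conclusion supplies the hypothesis for the next move. A phase has fewer than $2p$ moves, so all these bounds stay below a fixed power of $1/\sigma_*$, and $\chi Q^{m+2}$ is negligible.

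At every $k$ we can therefore change $\xi$ by a negligible amount, with the signature fixed, at a negligible cost in the profile. All resets are of this kind, by Lemma 4.2, the orthogonality in (4.14), and $\Omega=\pm I$.

Up to negligible errors, Lemma 4.2 now describes the move completely. Passing from $\psi\in\mathcal N_k$ to $\psi'$ keeps the profile and changes the signature by $O(\sigma\delta^r\|\hat\psi\|)$. The output has a unit signature parallel to $\Gamma(\varsigma\phi)\pi(\phi)$. Its profile is an $O(1/(\sigma\delta^r))$ multiple of $e_{k+1}$.

*Step 4: one phase.* Start with the source $d=\psi_j$ and the list $\psi_1,\dots,\psi_{j-1}$. For $i=j,\dots,p$, make the following moves.

- Use the list $\psi_1,\dots,\psi_{i-1}$ and the source $d$. Call the output $\psi_i$, and keep the extension $d'$.
- If $i<p$, use the list $\psi_1,\dots,\psi_i$ and the source $d'$. The output becomes the next source $d$.

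In the $r$th move, the source and all list members have profiles of norm $O(\delta/(\sigma\delta^r))$. Their signatures therefore change by $O(\delta)$, and those of $\psi_1,\dots,\psi_{j-1}$ change only by $O(\delta^h)$.

The recursion (4.12) is nondegenerate and has fewer than $2p$ steps. By induction over the moves, the signatures of the successive $\psi_i$ and $d$ thus lie within $O(\delta)$ of $\pm v_i$ and $\pm z_i$, and

$$
\beta_l=O(1),\qquad\|\hat\phi\|=O(\delta),\qquad\|\pi(\phi)\|\asymp\sigma\delta^r,\qquad\zeta\le|\xi(\varsigma\phi)|\le1. \tag{4.15}
$$

At the end of the phase, the signatures of $\psi_1,\dots,\psi_p$ form a well-conditioned basis. Replace $\psi_j,\dots,\psi_p$ by the linear combinations of $\psi_1,\dots,\psi_p$ whose signatures are exactly $u_j,\dots,u_p$. Each new profile is the sum of two parts:

- a vector of norm $O(\delta/(\sigma\delta^{2p}))$, supported on the indices created in this phase;
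- a remainder of norm $O(\delta^h/\sigma)$.

For small $\delta$, its norm is at most $1/(2\sigma\delta^{2p})$.

*Step 5: the invariant and admissibility.* Consider a phase of depth $j$ and scale $\sigma$, other than the first. Its vector $\psi_j$ was produced by its preceding sibling or its parent, whose scale $\bar\sigma$ satisfies $\bar\sigma\delta^{2p}\ge\sigma$. Each $\psi_i$ with $i<j$ was produced by its ancestor of depth $i$, for which $\bar\sigma\delta^{2p}\ge\sigma\delta^{-h}$.

Since its production, each of $\psi_1,\dots,\psi_p$ has undergone at most $N$ negligible changes of profile and a total signature change of $O(N\delta^h)=O(\delta^2)$. This proves (4.13).

By (4.14), each row of $\Phi_{k+1}$ consists of a main part of norm $O(\delta)$ and a remainder of norm $O(\delta^h)$. The main part is supported on the indices of its own phase and of the phase that produced $\psi_j$. A phase supplies $\psi_j$ only to its first child and its next sibling. Hence each index lies in the supports of at most $6p$ main parts. The Cauchy–Schwarz inequality gives

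$$
\|\Phi_{k+1}\|=O\bigl(\sqrt{6p}\,\delta+\sqrt N\delta^h\bigr)=O(\delta).
$$

Together with (4.15), this proves admissibility for small $\delta$ and closes the induction. Finally, (4.3) and (4.15) give $q_k\ge\zeta^4$ for large $h$. ∎

## 5. The worst-case number of outer iterations

Fix $m,\gamma,\omega,\kappa$ as in (1.1), and fix any sufficiently small $\nu>0$. Consider the number of iterations that exact unrestarted JD-V needs to reach

$$
\|r_1^{(k)}\|\le e^{-L}\|r_1^{(0)}\|.
$$

Let $k_{\rm end}(L)$ and $k_{\rm mid}(L)$ be its maxima in the end case and the middle case. They are taken over all $n$, all $A$ satisfying (1.1), and all $\nu$-accurate starting subspaces.

**Theorem 5.1.** *As $L\to\infty$, the following hold.*

*(i) If $m\ge2$ and $\omega\le1/(300m)$, then $k_{\rm end}(L)\asymp L^{1-1/m}$. The lower bound holds for every $\omega<1$.*

*(ii) If $m\ge3$, then $k_{\rm mid}(L)=(1+o(1))\,L/\ln L$.*

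*Both lower bounds are attained by real symmetric matrices and $m$-dimensional starting subspaces.*

*Proof.* The upper bounds follow from Theorems 3.5 and 3.3.

For the lower bounds, choose $\gamma'\in(\gamma,\omega/p)$ and put $g_i=(i-1)\gamma'/\sqrt\kappa$. By (4.1)–(4.2), the $m$ lowest eigenvalues of $H_N$ are $g_i+O(\chi^2)$, and the others are $1+O(\chi+\|\Phi_N\|)$. When $\chi$ and $\|\Phi_N\|$ are small enough, $\sqrt\kappa H_N$ therefore satisfies (1.1), and $\mathbb R^m$ is $\nu$-accurate. Scaling does not change the $q_k$.

For (i), apply Theorem 4.5 with a fixed small $\delta$. Throughout the first $h^{m-1}-1$ iterations, the relative residual is at least $e^{-Ch^m}$, where $C=4M\ln(1/\delta)$. This exceeds $e^{-L}$ for $h=\lfloor(L/(2C))^{1/m}\rfloor$.

For (ii), reverse the sign of $g_2$ and apply Theorem 4.3 with a fixed small $\chi$. If $m>3$, take the direct sum with $\operatorname{diag}\{g_4,\dots,g_m\}$ before scaling, and add the new coordinate vectors to the starting subspace. This does not change the corrections. Throughout the first $N-1$ iterations, the relative residual is at least $(CN)^{-N}$, with $C$ independent of $N$. For $N=\lfloor L/\ln L\rfloor$ and large $L$, this exceeds $e^{-L}$. ∎

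*Remark 5.2.* In both families, every correction equation has condition number $1+O(\chi+\|\Phi_N\|)$, which can be made arbitrarily close to one. All $m$ Ritz residuals can be kept below any prescribed selection threshold. The examples are thus ideal for the MINRES analysis in [3]. From the same subspaces, exact JD needs $O(\ln L)$ outer iterations by Remark 2.1.

*Remark 5.3.* The starting subspace can arise from a single vector. Apply $m-1$ exact JD iterations to $\operatorname{diag}\{g_1,\dots,g_m\}$, starting from $(1,\dots,1)^T$, with a fixed shift below its spectrum. They generate a shift-and-invert Krylov space of a cyclic vector, which is $\mathbb R^m$. By (4.2), the same corrections solve the corresponding equations for the full matrix with relative residual $O(\chi)$. Hence $m-1$ slightly inexact solves suffice to cause the slow convergence, even if all later solves are exact.

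*Remark 5.4.* Adding a decoupled negative definite block, outside the starting subspace, moves the cluster into the interior of the spectrum without changing the iteration. The lower bounds therefore also hold for interior clusters. The upper bounds use monotonicity of Ritz values and are proved only for a cluster at the bottom of the spectrum or, on replacing $A$ by $-A$, at the top.

## 6. Conclusions

We have determined the local worst-case outer convergence of exact, Ritz-shifted JD-V for a cluster of $m$ simple extreme eigenvalues. A residual reduction by $e^{-L}$ takes $\Theta(L^{1-1/m})$ iterations at an end of a sufficiently tight cluster, and $(1+o(1))L/\ln L$ iterations strictly inside the cluster. The delay relative to JD therefore cannot be bounded by a constant factor, or by any power of the JD iteration count.

The examples are specially tuned, their order grows with $L$, and they use no restarts. They do not contradict the savings in inner iterations reported in [3]. For the end case with $\omega>1/(300m)$, our bounds leave the count between the orders $L^{1-1/m}$ and $L/\ln L$. Whether the upper bounds remain sharp when the subspace dimension is bounded is also left open.
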